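# The optimal set of p-k-max location problems on networks: Tight size bounds and faster computation for fixed p

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the p-k-max problem, p facilities are placed on a network with m edges and n customers so that the kth largest weighted customer distance is minimal. For fixed p, Schnepper, Klamroth, Puerto and Stiglmayr represented all optimal solutions by a finite dominating set (FDS) of size $O(m^pn^{2p})$, evaluated in $O(m^pn^{2p+1}\log n)$ time. Let $p\ge2$ be fixed, let $q=n-k+1>p$, and assume that the distances between nodes and customers are given. It is shown that an FDS of size $O(m^pq^p)$ suffices, and that this order is best possible in the worst case. An implicit description of the complete optimal set is computed deterministically in $O(m^pq^{p/2})$ time for $p\ge3$ and in $O(m^2q\log q)$ time for $p=2$. From it, the optimal set is listed as a disjoint union of boxes with delay $O(\log q)$. A smaller FDS is derived for concave secondary objectives such as the Weber function.

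*Keywords:* Network location, p-center problem with outliers, Complete optimal set, Finite dominating set, Klee's measure problem

## 1. Introduction

The value of a center objective is decided by very few customers. A single remote customer can therefore distort the whole solution, and most facilities can often be moved without changing the objective value. The p-k-max problem addresses the first effect by disregarding the $k-1$ largest weighted distances, see [14] and, for a related partial center model, [5]. The second effect can be exploited if all optimal solutions are known, since a further criterion may then decide among them.

The case $k=1$ is the weighted absolute p-center problem. For fixed p, one optimal solution is found in $O(m^pn^{2p-1}\log n)$ time in [8] and in $O(m^pn^p\log^2n)$ time in [15]. Bhattacharya and Shi [2] reduce the decision problem to Klee's measure problem. Combined with the algorithm of Chan [4], this gives $O(m^pn^{p/2}\log n)$ time for $p\ge3$ and $O(m^2n\log^2n)$ time for $p=2$, see also the recent account in [16].

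For general k, an $O(m^pn^{3p})$ algorithm is given in [14]. To our knowledge, the best bounds for the complete optimal set are those of Schnepper, Klamroth, Puerto and Stiglmayr [13]. They subdivide each product of p edges into linearity regions of the objective. The vertices of these regions form an FDS, and the optimal set is a union of convex hulls of optimal vertices.

In this paper, linearity regions are replaced by regions on which the number of uncovered customers is a sum of p univariate functions. Far fewer such regions are needed. In addition, n is replaced by the number $q=n-k+1$ of inliers. Writing

$$T(q)=q^{p/2}\quad(p\ge3),\qquad T(q)=q\log q\quad(p=2),$$

the results for fixed $p\ge2$, $k\le n-p$ and given distances are as follows.

| | Bound in [13] | This paper |
|---|---|---|
| FDS representing the optimal set | $O(m^pn^{2p})$ | $O(m^pq^p)$, tight |
| Time to describe the optimal set | $O(m^pn^{2p+1}\log n)$, plus assembling the faces | $O(m^pT(q))$, plus $O(\log q)$ per listed box |
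| Seeds from which p shifts along edges reach any optimal solution | – | $O(m^pq^{p/2})$, tight |
| FDS for concave secondary objectives | – | $O(m^pq^{p/2}\min\{k,q\}^{p/2-1})$ |

Thus the complete optimal set, with any number of outliers, is described in less time than the bounds quoted above for a single p-center. For that classical task the gain is one logarithmic factor. The approach builds on the box formulation of [2] and the subdivision of [4].

Section 2 fixes the notation, and Section 3 derives the FDS. The algorithms and the treatment of secondary objectives are developed in Section 4. Lower bounds are proven in Section 5, and Section 6 concludes.

## 2. Notation and problem definition

Let $G=(V_G,E)$ be a simple, connected, undirected graph with m edges of lengths $l_e>0$. The customers $v_1,\dots,v_n\in V_G$ have weights $w_i>0$. The set of all points on the edges is $A(G)$. A point of $e=[a,b]$ is written as $x=(e,t)$ with $t\in[0,l_e]$, and

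$$d(v_i,x)=\min\{d(v_i,a)+t,\ d(v_i,b)+l_e-t\}.$$

The point x *covers* $v_i$ at radius z if $w_id(v_i,x)\le z$.

A *solution* is a tuple $X=(x_1,\dots,x_p)\in A(G)^p$. It *lies on* the edge tuple $g=(e_1,\dots,e_p)\in E^p$ if $x_j\in e_j$ for all j. Its value $z(X)$ is the kth largest of the numbers $w_i\min_jd(v_i,x_j)$. Hence $z(X)\le z$ holds if and only if X covers at least $q=n-k+1$ customers at radius z. The p-k-max problem asks for

$$z^*=\min_{X\in A(G)^p}z(X)\qquad\text{and}\qquad\mathcal X^*=\{X:z(X)=z^*\}.$$

By continuity and compactness, $\mathcal X^*$ is nonempty and closed. Replacing a repeated facility by a new point never increases $z(X)$. The optimal p-element sets of [13] are therefore the tuples in $\mathcal X^*$ with distinct entries.

Throughout, $p\ge2$ is fixed and $k\le n-p$, so that $3\le q\le n\le m+1$. Constants may depend on p. Running times refer to the real RAM with the distances between nodes and customers given. Otherwise, these are computed in $O(nm\log m)$ time, which affects none of the bounds if $p\ge3$.

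## 3. Finite dominating sets: Describing the optimal set

The first step is to show that only $O(q)$ customers matter on each edge. For a node a, let $V_a$ consist of q customers with smallest values $w_id(v_i,a)$, with ties broken arbitrarily. The *access functions* of the edge $e=[a,b]$ are

$$t\mapsto w_i\,(d(v_i,a)+t)\quad(v_i\in V_a),\qquad t\mapsto w_i\,(d(v_i,b)+l_e-t)\quad(v_i\in V_b).$$

The point $(e,t)$ *serves* $v_i$ at radius z if an access function of e belonging to $v_i$ is at most z at t. Every served customer is covered.

**Lemma 3.1.** *A solution on an edge tuple g is optimal if and only if it serves at least q customers at radius $z^*$. At this radius, an interior point of an edge serves every customer that it covers.*

**Proof.** Suppose that a point x of e covers $v_i$ at radius $z^*$ without serving it. Then e has an end node a, at distance t from x along e, with $w_i(d(v_i,a)+t)\le z^*$ and $v_i\notin V_a$. Let $\rho$ be the largest weighted distance from a to a customer in $V_a$. Since $\rho=z(a,\dots,a)$,

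$$z^*\le\rho\le w_id(v_i,a)\le w_i(d(v_i,a)+t)\le z^*.$$

Thus $x=a$, which proves the second statement. Moreover $\rho=z^*$, so x serves all q customers of $V_a$.

Consequently, an optimal solution either serves every customer it covers or serves a whole set $V_a$. In both cases it serves at least q customers. The converse is immediate. □

**Definition 3.2.** Let a radius z be given. The *critical points* of an edge are its end nodes and the points at which one of its access functions equals z. The critical points and the open segments between consecutive ones are the *pieces* of the edge. A product of p pieces is a *cell*.

The cells partition $A(G)^p$, and every edge has at most $4q+3$ pieces. Numbering the pieces along each edge identifies the cells on $g=(e_1,\dots,e_p)$ with the points u of a grid $Q_g=\prod_j\{1,\dots,\lambda_j\}$. A *box* of this grid is a product of integer intervals.

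Let $U_g$ be the union of the sets $V_a$ over the end nodes of $e_1,\dots,e_p$, so that $q\le|U_g|\le2pq$. For $v_i\in U_g$, the points of $e_j$ not serving $v_i$ form an interval, and this interval is a union of pieces. The cells in which no facility serves $v_i$ hence form a possibly empty box, as observed for p-centers in [2].

Let the *depth* $f(u)$ be the number of these boxes containing u, and put $c=|U_g|-q$. Then

$$\text{the solutions in the cell }u\text{ serve at least }q\text{ customers}\iff f(u)\le c.\tag{1}$$

The grid and the boxes are obtained in $O(q\log q)$ time by sorting.

**Example 3.3.** Consider a path with customers of unit weight at the coordinates $0,2,6,7,20$, and let $p=k=2$. Then $q=4$ and $z^*=1$. At this radius, the edges of $g=([0,2],[6,7])$ have five and three pieces, and $c=0$. The nonempty boxes are $\{4,5\}\times\{1,2,3\}$ and $\{1,2\}\times\{1,2,3\}$, belonging to the customers at 0 and 2. The three remaining cells form the optimal solutions $\{1\}\times[6,7]$ on g.

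**Theorem 3.4.** *Let CP be the set of all critical points at radius $z^*$. Then $|CP^p|=O(m^pq^p)$, and $\mathcal X^*$ is a disjoint union of $O(m^pq^p)$ cells. The closure of each of these cells is contained in $\mathcal X^*$ and is, in edge coordinates, the convex hull of at most $2^p$ points of $CP^p$.*

**Proof.** There are $O(mq)$ pieces. By Lemma 3.1 and (1), each cell is contained in $\mathcal X^*$ or disjoint from it. The closure of a cell is a product of critical points and closed segments between critical points, and $\mathcal X^*$ is closed. □

The cells contained in $\mathcal X^*$ are called *optimal cells*.

## 4. Local analysis: Computing all optimal solutions

In this section, $\mathcal X^*$ is determined without inspecting all cells. The auxiliary results concern an arbitrary grid Q with side lengths at most s, together with at most s boxes and their depth function f, where $s\ge2$. They are applied with $s=2pq+3$.

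### 4.1. A subdivision into separable regions

Subdivisions of the following kind go back to Overmars and Yap [11]. The cutting rule and the merging of coordinates are due to Chan [4]. They are presented in full because the merges have to be recorded for listing, and because the intermediate regions are needed in Section 4.4. For points of depth zero, a listing bound of the same order up to polylogarithmic factors is given in [1].

Let $\Gamma=\Gamma_1\times\dots\times\Gamma_p$ be a subgrid of Q, called a *region*, and let $B=B_1\times\dots\times B_p$ be a box meeting $\Gamma$. The *walls* of B in direction j are those of the numbers $\min B_j-\frac12$ and $\max B_j+\frac12$ that lie between $\min\Gamma_j$ and $\max\Gamma_j$. A *corner* is a pair of walls of one box in different directions. The box B is *active* in $\Gamma$ if it has a corner.

Within $\Gamma$, membership in an inactive box depends on at most one coordinate. Assigning each inactive box to such a direction yields

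$$f(u)=f_\Gamma(u)+H_1(u_1)+\dots+H_p(u_p)\qquad(u\in\Gamma).\tag{2}$$

Here $f_\Gamma(u)$ counts the active boxes containing u, and $H_j(u_j)$ counts the boxes assigned to direction j that contain u. The region is *separable* if it has no active box.

A tree of regions with root Q at level 0 is built as follows. At level h, rank the directions cyclically by $1,\dots,p$, starting with direction $1+(h\bmod p)$. A corner with ranks $r,r'$ has weight $2^{(r+r')/p}\in(1,4)$. Separable regions are leaves. Any other region is cut in the direction of rank 1, at the weighted median of the wall positions of the corners involving that direction. If there is no such corner, the region is passed unchanged to the next level.

In either child, at most half of the weight of the corners involving rank 1 survives. Their ranks change from $(1,r)$ to $(p,r-1)$, which multiplies their weight by $2\cdot2^{-2/p}$. The weight of every other surviving corner is multiplied by $2^{-2/p}$, and no new corners arise. A box has at most $2p^2$ corners. Hence the total weight in a region at level h, and with it the number of active boxes, is at most

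$$W_h=8p^2s\cdot2^{-2h/p}.\tag{3}$$

In particular, the height of the tree is at most $\frac p2\log_2W_0+1$.

**Lemma 4.1.** *In $O(T(s))$ time, Q can be partitioned into $O(s^{p/2})$ separable regions, and a point $y(\Gamma)$ of minimum depth can be found in each region $\Gamma$, together with its depth. Afterwards, for any c, the points $u\in\Gamma$ with $f(u)\le c$ can be listed with delay $O(\log s)$.*

**Proof.** The number of leaves follows from the height bound. A box is assigned to a direction when it first becomes inactive, and it keeps this direction in all descendants.

*Stored data.* The walls of the active boxes split $\Gamma_j$ into intervals, called *groups*. Every group is a union of consecutive groups of the parent region. Indeed, the cut is made at a wall of an active box, and no new walls or active boxes appear. For the root, the single coordinates take the role of the parent's groups.

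The groups are kept in order, and each wall points to its place in this order. Each group stores:

- the minimum of $H_j$ on the group, and a coordinate attaining it;
- the list of the parent's groups of which it consists, each with an *offset*. The offset is the minimum of the current $H_j$ on that part, minus the minimum on the whole group.

*Construction.* A box that becomes inactive in a child was active in the parent. Its contribution to $H_j$ is therefore constant on each of the parent's groups. All such contributions are added by one prefix sum per direction, and a further pass merges the groups. The weighted median is found by one pass over the ordered walls.

By (3), a region at level $h\ge1$ thus costs $O(W_{h-1})$ time, and the root costs $O(s)$. The total is

$$O\Big(\sum_{0\le h\le\frac p2\log_2W_0+1}s\,2^{h(1-2/p)}\Big)=O(T(s)).$$

All offsets are integers in $[0,s]$. One bucket sort over the whole tree therefore orders every list by offset within the same time. At a leaf, each $\Gamma_j$ is a single group and $f_\Gamma=0$. By (2), the stored coordinates form $y(\Gamma)$, and the stored minima add up to its depth.

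*Listing.* Let $\Gamma$ be a leaf and $\tau\in\Gamma_j$. Since every update of $H_j$ is constant on the groups formed before it, $H_j(\tau)-\min H_j$ is the sum of the offsets along the chain of groups from $\Gamma_j$ to $\{\tau\}$.

The coordinates for which this sum stays within a given nonnegative budget are listed by depth-first search. Each list is left at the first offset that exceeds the remaining budget. Every list starts with offset 0, so every branch produces an output, and the delay is $O(\log s)$.

If $f(y(\Gamma))>c$, there is nothing to list. Otherwise, nest these searches over $j=1,\dots,p$, starting with the budget $c-f(y(\Gamma))$ and passing on the unused part. By (2), this lists exactly the required points. □

### 4.2. The optimal objective value

For every edge, take the values of its access functions at the end nodes and at the crossings of an increasing with a decreasing access function. Let Z be the set of all these values, so that $|Z|=O(mq^2)$.

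A binary search in Z would examine every edge tuple $\Theta(\log|Z|)$ times. This is avoided by a simple form of searching with threshold queries, a problem studied in general in [6].

**Theorem 4.2.** *The value $z^*$ can be computed deterministically in $O(m^pT(q))$ time.*

**Proof.** First, $z^*\in Z$. To see this, take an optimal solution and q customers that it serves. Assign each of them to a facility and to an access function through which it is served. Move every facility with assigned functions to a minimizer of their maximum on its edge. Such a minimizer is an end node or a crossing of an increasing and a decreasing function. The resulting minima thus belong to Z and are at most $z^*$. The largest of them bounds the value of the new solution from above, so it equals $z^*$.

Say that g *accepts* z if some solution on g serves at least q customers at radius z. This property is monotone in z. By (1) and Lemma 4.1, it can be tested in $O(T(q))$ time. By Lemma 3.1, some tuple accepts z if and only if $z\ge z^*$.

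Given $z_1<\dots<z_r$ with $z_r\ge z^*$, perform the following *scan*. Start with $i=r$. For each $g\in E^p$ in turn, decrease i as long as $i>1$ and g accepts $z_{i-1}$. This uses at most $m^p+r$ tests and maintains $z_i\ge z^*$. If $i>1$ at the end, every tuple has rejected a value that is at least $z_{i-1}$, and hence $z_{i-1}<z^*$. The scan therefore returns the smallest $z_i\ge z^*$.

Sort Z and split it into $O(\sqrt{|Z|})$ consecutive blocks of size $O(\sqrt{|Z|})$. A scan of the block maxima identifies the block containing $z^*$, and a scan of that block finds $z^*$. Since $\sqrt{|Z|}=O(m^{3/2})$, only $O(m^p)$ tests are made.

The sets $V_a$ are found by selection in $O(mn)$ time. Sorting Z takes $O(mq^2\log m)$ time, which is $O(m^2q\log q)$ because $3\le q\le m+1$. □

### 4.3. Determining all optimal solutions

Once $z^*$ is known, one solution per separable region suffices to reach the whole optimal set in the following sense.

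**Definition 4.3.** A set $\mathcal S\subseteq\mathcal X^*$ is a *seed set* if for every $X\in\mathcal X^*$ there is a $Y\in\mathcal S$ such that X and Y lie on a common edge tuple and all solutions in $\{x_1,y_1\}\times\dots\times\{x_p,y_p\}$ are optimal.

Thus X arises from Y by shifting each facility at most once along its edge, in any order, and the solution is optimal after every shift.

---

**Algorithm 1** Description of the complete optimal set

1. Compute the sets $V_a$ and the value $z^*$.
2. Assign every node to one incident edge.
3. For each $g\in E^p$:
   - Build $Q_g$, the boxes and c at radius $z^*$, omitting from each edge the end nodes not assigned to it.
   - Apply Lemma 4.1 and keep the regions $\Gamma$ with $f(y(\Gamma))\le c$.
   - For each kept region, add a vertex of the closure of the cell $y(\Gamma)$ to $\mathcal S$.
4. Return $\mathcal S$ and the kept regions with their groups.

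---

**Theorem 4.4.** *Let $p\ge2$ be fixed and $k\le n-p$. Algorithm 1 runs in $O(m^pT(q))$ time, and the following holds.*

*(a) $\mathcal S\subseteq CP^p$ is a seed set of size $O(m^pq^{p/2})$.*

*(b) From the output, the optimal cells can be listed without repetition with delay $O(\log q)$.*

*Moreover, all optimal cells can be computed in total time $O(m^pq^p)$.*

**Proof.** The running time and the size bound follow from Theorem 4.2 and Lemma 4.1. By Step 2, every cell belongs to exactly one of the grids. By Lemma 3.1 and (1), a cell u is optimal if and only if $f(u)\le c$, and in this case its region is kept. Lemma 4.1 now gives (b).

For (a), note that $\mathcal S\subseteq\mathcal X^*\cap CP^p$ by Theorem 3.4. Let $X\in\mathcal X^*$ lie in the cell $u\in\Gamma$, and let Y be the seed chosen for $\Gamma$. Each coordinate of $y(\Gamma)$ minimizes the corresponding $H_j$. By (2), replacing any coordinates of u by those of $y(\Gamma)$ does not increase the depth, and hence gives an optimal cell. Every solution in $\prod_j\{x_j,y_j\}$ lies in the closure of such a cell, so it is optimal.

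For the last statement, enter each box by its $2^p$ signed vertices into a difference array. Prefix sums in all p directions then give f on the whole grid in $O(q^p)$ time per edge tuple. □

**Remark 4.5.** By Lemma 3.1, the set of customers covered by a facility at radius $z^*$ is constant on each piece. Criteria that depend only on these sets, such as the double coverage considered in [13], can thus be optimized over $\mathcal X^*$ by evaluating one point of each optimal cell.

### 4.4. Secondary objectives: A smaller finite dominating set

A function $\varphi:A(G)^p\to\mathbb R$ is called *edgewise concave* if it is concave whenever one facility moves along an edge and the others stay fixed. Each distance $\min_jd(v_i,x_j)$ has this property, and nonnegative combinations and minima preserve it. The Weber function is therefore edgewise concave. So is the Weber function of the inliers used in [13], which is the minimum of the weighted distance sums over all sets of q customers.

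Such objectives can be minimized over $\mathcal X^*$ without listing the optimal cells. Call a point of $F=\{u\in Q:f(u)\le c\}$ *extreme* if, in each of the p directions, it is the first or the last point of F on the grid line through it.

**Lemma 4.6.** *Let c and $\Delta$ be integers with $1\le\Delta\le s$ and $f\ge c-\Delta+1$ on Q. A subset of F of size $O(s^{p/2}\Delta^{p/2-1})$ containing all extreme points can be computed in $O(s^{p/2+1}\Delta^{p/2-1})$ time.*

**Proof.** Stop the tree of Section 4.1 at the first level h with $W_h\le\Delta$. This partitions Q into $O((s/\Delta)^{p/2})$ regions with at most $\Delta$ active boxes each.

Fix such a region $\Gamma$ and a direction j. Write $H=H_j$, and let $\mu$ be the minimum of H on $\Gamma_j$. For $\tau\in\Gamma_j$, let $\kappa(\tau)\in[0,2\Delta]$ count, with multiplicity, the walls of active boxes in direction j that are smaller than $\tau$.

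Let $u\in\Gamma$ be extreme, and let $u^\tau$ denote u with its jth coordinate replaced by $\tau\in\Gamma_j$. An active box containing exactly one of u and $u^\tau$ has a wall between them. Hence (2) gives

$$H(\tau)-H(u_j)\ \ge\ f(u^\tau)-f(u)-|\kappa(\tau)-\kappa(u_j)|.\tag{4}$$

Since $f(u^\tau)-f(u)\ge1-\Delta$, choosing $\tau$ with $H(\tau)=\mu$ shows that

$$\mu\le H(u_j)\le\mu+3\Delta-1.\tag{5}$$

If u is the first point of F on its line in direction j, then $f(u^\tau)>f(u)$ for all $\tau<u_j$. In this case (4) yields

$$(H-\kappa)(\tau)>(H-\kappa)(u_j)\quad\text{for all }\tau\in\Gamma_j,\ \tau<u_j.\tag{6}$$

If u is the last point, then in the same way

$$(H+\kappa)(\tau)>(H+\kappa)(u_j)\quad\text{for all }\tau\in\Gamma_j,\ \tau>u_j.\tag{7}$$

Conditions (5)–(7) do not involve the other coordinates of u. Let $J_j\subseteq\Gamma_j$ be the set of coordinates that satisfy (5) and at least one of (6) and (7). On the coordinates satisfying (5) and (6), the function $H-\kappa$ takes distinct integer values in $[\mu-2\Delta,\mu+3\Delta-1]$. On those satisfying (5) and (7), the function $H+\kappa$ takes distinct integer values in $[\mu,\mu+5\Delta-1]$. Thus $|J_j|\le10\Delta$. The set $J_j$ is computed in $O(s)$ time by prefix sums and running minima.

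Every extreme point in $\Gamma$ lies on one of the $O(\Delta^{p-1})$ lines in direction p given by $J_1\times\dots\times J_{p-1}$. Evaluate f along each of these lines of Q in $O(s)$ time, and output its first and last point in F, if any. Summing over the regions gives both bounds. □

Let $q+\delta-1$ be the largest number of customers covered by any solution at radius $z^*$. Then $1\le\delta\le k$. Moreover, $\delta=1$ if $k=1$, or if allowing one outlier less increases the optimal value.

**Theorem 4.7.** *Let $p\ge2$ be fixed and $k\le n-p$. There is a set $\mathcal D\subseteq\mathcal X^*$ of size*

$$O\big(m^pq^{p/2}\min\{\delta,q\}^{p/2-1}\big)$$

*that contains a minimizer over $\mathcal X^*$ of every edgewise concave function. The set $\mathcal D$, and a solution in $\mathcal X^*$ that is best for either Weber function, can be computed in $O(n\,m^pq^{p/2}\min\{\delta,q\}^{p/2-1})$ time.*

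**Proof.** For each g, consider the full grid $Q_g$ at radius $z^*$, including all end nodes. Since served customers are covered, $f\ge c-\delta+1$. Also $f\ge0$. Lemma 4.6 therefore applies with $\Delta=\min\{\delta,c+1\}\le2p\min\{\delta,q\}$. Let $\mathcal D$ consist of those output cells, over all g, that are single points.

Let $\varphi$ be edgewise concave, and let g carry an optimal solution. The facilities of any optimal solution on g can be moved one after another to an end of their pieces without increasing $\varphi$. By Theorem 3.4, the solution stays optimal. The minimum of $\varphi$ over the optimal solutions on g is thus attained in the finite set $CP^p$. Among these minimizers, let X be lexicographically smallest.

Suppose that X is not extreme. Then, on some grid line, X lies strictly between the first and the last optimal cell. As $\mathcal X^*$ is closed, these two cells are single points $X',X''\in CP^p$. For some $\theta\in(0,1)$, concavity and minimality give

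$$\varphi(X)\ge\theta\varphi(X')+(1-\theta)\varphi(X''),\qquad\varphi(X'),\varphi(X'')\ge\varphi(X).$$

Hence $\varphi(X')=\varphi(X)$, which contradicts the choice of X. Therefore X is extreme and belongs to $\mathcal D$.

Finally, both Weber functions are evaluated in $O(n)$ time per solution, using selection to find the inliers. □

## 5. Lower bounds

All lower bounds are derived from one family of networks with unit weights.

### 5.1. Networks that realize given boxes

Let $L\ge2$ and $M\ge1$ be integers, and put $R=10L$. For $j=1,\dots,p$, *gadget* j consists of two *hubs* $a_j,b_j$ and two sets $P_j,P'_j$ of M *ports* each. It contains all edges between $a_j$ and $P_j$, between $P_j$ and $P'_j$, and between $P'_j$ and $b_j$. Each of these edges has length L. The $M^2$ edges between ports are the *main edges*.

The customers are additional nodes of three kinds.

- At least $p+1$ *guards* are attached to each hub by pendant edges of length $R-2L+1$.
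- A *box customer* v is given by intervals $(\alpha_j,\beta_j)$ with $0\le\alpha_j<\beta_j\le L$ and by a set $S(v)$ of ports. For every j, it is joined to $a_j$ by an edge of length $R-L-\alpha_j$ and to $b_j$ by an edge of length $R-2L+\beta_j$. It is also joined to each port in $S(v)$ by an edge of length $R-L$. Unless stated otherwise, the intervals are $(0,L)$ and $S(v)=\emptyset$.
- There are $k-1$ *remote customers*, attached to $a_1$ by pendant edges of length $3R$.

Thus q is the total number of guards and box customers.

A solution is *regular* if, after reordering, each $x_j$ lies on a main edge of gadget j at distance $t_j\in[1,L-1]$ from the end in $P_j$. A box customer v *blocks* this solution if $\alpha_j<t_j<\beta_j$ for all j and no end of the p main edges belongs to $S(v)$.

**Lemma 5.1.** *A solution X satisfies $z(X)\le R$ if and only if it is regular and not blocked. If, in addition, some box customer v has $S(v)=\emptyset$ and $\alpha_j\le t_j\le\beta_j$ for all j, then $z(X)=R$.*

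**Proof.** Every edge at a customer has length at least $8L$. A path of length at most R from a customer to a point of a gadget therefore consists of one such edge and a path inside that gadget.

Let x be at position $t\in(0,L)$ on a main edge of gadget j. Its distances to $a_j$ and $b_j$ are $L+t$ and $2L-t$. The ends of its edge are closer than L, and all other ports are farther than L. Consequently, x covers the guards at both hubs at radius R if and only if $1\le t\le L-1$.

The routes from a box customer v to x through the two hubs have lengths $R+t-\alpha_j$ and $R+\beta_j-t$. A route starting with an edge to a port in $S(v)$ has length at most R only if that port is an end of the edge of x, and in that case x covers v.

A regular solution hence covers precisely the guards and the box customers that do not block it. This proves the first statement for regular solutions. The second statement follows as well, since the customer v is then at distance at least R, as are the $k-1$ remote customers.

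It remains to show that $z(X)\le R$ implies regularity. A facility covers at most one remote customer, so at most p of the other q customers are uncovered. In particular, a guard is covered at every hub. Guards of different gadgets are at least $32L>2R$ apart. Hence, for each j, exactly one facility covers guards of gadget j, and it covers a guard at each of the two hubs.

A point covering a guard at $a_j$ is that guard itself, a node in $\{a_j\}\cup P_j$, or an interior point of an edge incident to such a node. The symmetric statement holds for $b_j$. The facility thus lies in the interior of a main edge, and $t_j\in[1,L-1]$ follows as above. □

In all constructions below, there is a box customer with interval $(h,h+1)$ in direction j, for each j and each $h=1,\dots,L-2$. Together, these *integrality customers* block exactly the regular solutions in which some $t_j$ is not an integer. If $L\ge3$, their closed boxes cover $[1,L-1]^p$. By Lemma 5.1, if a regular unblocked solution exists, then $z^*=R$, and the optimal solutions are exactly the regular unblocked ones.

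### 5.2. Size of the optimal set and of seed sets

The cyclic copying of digits used in part (b) below follows a construction of Künnemann [9], see also [7].

**Theorem 5.2.** *For each $p\ge2$ there is a constant $c_p$ such that, for all $q\ge c_p$, $k\ge1$ and $m\ge c_p(q+k)$, each of the following holds for some instance with unit weights, $q+k-1$ customers and at most m edges.*

*(a) $\mathcal X^*$ is finite and has $\Omega(m^pq^p)$ elements.*

*(b) Every seed set has $\Omega(m^pq^{p/2})$ elements.*

**Proof.** In both cases, guards are added until guards and box customers number exactly q. All sets $S(v)$ are empty, so the network has $O(M^2+q+k)$ edges. This allows $M=\Theta(\sqrt m)$.

(a) Take $L=\Theta(q)$, and use only the integrality customers as box customers. Up to reordering, there are exactly $M^{2p}(L-1)^p$ optimal solutions.

(b) Take $L=r^2+1$ with an integer $r=\Theta(\sqrt q)$, $r\ge2$, and read indices cyclically. Write each integer position as $t_j=1+r\gamma_j+\gamma'_j$ with digits $\gamma_j,\gamma'_j\in\{0,\dots,r-1\}$.

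For every j and every position $h=1+r\gamma+\gamma'$, add two box customers. Both have the interval $(h-1,h+1)$ in direction j. In direction $j+1$, their intervals are $(0,r\gamma'+1)$ and $(r\gamma'+r,L)$. An integral regular solution is then unblocked if and only if $\gamma'_j=\gamma_{j+1}$ for all j.

Each of the $M^{2p}$ tuples of main edges therefore carries $r^p$ optimal solutions. Any two of them differ in at least two facilities, since $\gamma_j$ occurs in both $t_j$ and $t_{j-1}$.

Suppose that $X\ne Y$ in Definition 4.3. Replacing one differing facility of X by that of Y would give an optimal solution on the same edges that differs from X in only one facility. This is impossible, so every seed set equals $\mathcal X^*$. □

In case (a), every representation of $\mathcal X^*$ as a union of convex hulls has to use all its points. The size bounds in Theorems 3.4 and 4.4(a) are hence of optimal order, and so is the worst-case listing time $O(m^pq^p)$.

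### 5.3. Running time

The following reductions concern the optimal value alone. They adapt the encoding of cliques by boxes in [3] and the encoding of satisfiability by dominating sets in [12], so that both the choice of an edge and the position on it carry information.

**Theorem 5.3.** *Let $p\ge2$ be fixed and $\varepsilon>0$, and consider instances with unit weights and $k=1$.*

*(a) If $z^*$ can be computed in $O((m^pn^{p/2})^{1-\varepsilon})$ time, then a clique of size $5p$ in a graph with N nodes can be detected in $O(N^{5p-\varepsilon'})$ time for some $\varepsilon'>0$.*

*(b) If $z^*$ can be computed in $O((m^pn)^{1-\varepsilon})$ time, then satisfiability of CNF formulas with $\nu$ variables and C clauses of arbitrary width can be decided in $2^{(1-\varepsilon')\nu}C^{O(1)}$ time for some $\varepsilon'>0$.*

**Proof.** (a) Number the nodes of the given graph by $1,\dots,N$. Take $L=N+1$ and $M=N^2$, and label the ports in each set by the ordered pairs of nodes. An integral regular solution selects five nodes per gadget: two by each end of the main edge, and one by $t_j$.

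For any two of these $5p$ selections and any two values that are equal or nonadjacent, add a box customer that blocks exactly when the two selections take these values. A condition $t_j=h$ is expressed by the interval $(h-1,h+1)$. A condition on a port label is expressed by putting all ports of that set which violate it into $S(v)$.

By Lemma 5.1, $z^*\le R$ holds if and only if the graph has a clique of size $5p$. Here $n=O(N^2)$ and $m=O(N^4)$, so $m^pn^{p/2}=O(N^{5p})$. The network and its distances are computed in $O(N^6\log N)$ time.

(b) Add variables until $p(2p+1)$ divides $\nu$, and put $N=2^{\nu/(2p+1)}$. Split the variables into $2p+1$ equal blocks. Take $M=N$, and label the $2p$ port sets by the assignments of the first $2p$ blocks. Split the last block into p equal parts, take $L=N^{1/p}+1$, and let $t_j$ encode the assignment of part j.

For each clause and each assignment $(h_1,\dots,h_p)$ of the last block that does not satisfy it, add a box customer v with intervals $(h_j-1,h_j+1)$. Let $S(v)$ consist of the ports whose assignments satisfy the clause.

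The unblocked regular solutions then correspond to the satisfying assignments. Here $n=O(CN)$ and $m=O(CN^2)$, so $m^pn=O(C^{p+1}2^\nu)$. The network and its distances are computed in $N^3(C\nu)^{O(1)}$ time, where $N^3\le2^{3\nu/5}$. □

**Remark 5.4.** The existence of a satisfiability algorithm as in (b) remains open after the recent advances for bounded clause width, see [10]. Unless there is one, the bound $O(m^2n\log n)$ for $p=2$ and $k=1$ cannot be improved by a polynomial factor. Cliques can be detected faster by algebraic methods, so (a) is evidence only against improvements that avoid such methods. For $p\ge3$, no optimality among all algorithms is claimed for the computation of $z^*$.

## 6. Conclusions

For fixed $p\ge2$ and $k\le n-p$, the optimal set of the p-k-max problem was shown to have worst-case complexity $\Theta(m^pq^p)$, where $q=n-k+1$. Given the distances, it can be described in $O(m^pT(q))$ time by regions on which the number of unserved customers is separable. These regions yield a seed set of optimal worst-case size and allow the optimal cells to be listed with logarithmic delay. For edgewise concave secondary objectives, $O(m^pq^{p/2})$ candidates suffice if $p=2$, if k is bounded, or if allowing one outlier less increases the optimal value.

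It remains open whether the dependence on $\delta$ in Theorem 4.7 is best possible. The algorithms have not been tested numerically.
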